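\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ch}{\mathcal{C}_h}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ud}{\mathbf{u}^{\mathrm{d}}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
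\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dev}{dev}

\begin{document}

\title[Parameter dependence in pressure-robust Stokes control]{Sharp parameter dependence of pressure-robust discretizations in Stokes optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The a priori error bound of Merdon and Wollner for their fully pressure-robust discretization of distributed Stokes control contains the factor $\kappa=\nu^{-1}\alpha^{-1/2}$, where $\nu$ is the viscosity and $\alpha$ the control cost. We consider the same scheme on Lipschitz polytopes, under standard assumptions on the element and the reconstruction. The factor disappears once the reconstructed state and adjoint are averaged on a quasi-uniform mesh of the same width. The computational mesh need only be shape-regular, and no elliptic regularity is used. On quasi-uniform meshes we also determine, up to constants, the worst-case energy error of the unprocessed solution. For the Bernardi--Raugel element with $\mathrm{BDM}_1$ reconstruction and solutions in the unit ball of $H^2$, it is $h+\min\{\kappa^{1/2}h^2,1\}$, so the unprocessed solution does not converge uniformly in $\alpha$. On convex domains, parameter-free constants for the observed state and the rescaled control are also obtained for control and observation on subdomains with convex control constraints.
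\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded polytopal domain whose boundary is locally a Lipschitz graph. Set $\bV:=\bH^1_0(\Omega)$ and $Q:=L^2_0(\Omega)$. Given $\nu,\alpha>0$ and $\vb f,\ud\in\bL^2(\Omega)$, the velocity tracking problem for the Stokes equations reads
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
\min_{(\bq,\bu,p)\in\bL^2(\Omega)\times\bV\times Q}\;&\frac12\|\bu-\ud\|^2+\frac\alpha2\|\bq\|^2\\
\text{s.t.}\;&\left\{
\begin{aligned}
\nu(\nabla\bu,\nabla\bphi)+(p,\Div\bphi)&=(\vb f+\bq,\bphi)&&\forall\bphi\in\bV,\\
(\Div\bu,\psi)&=0&&\forall\psi\in Q,
\end{aligned}\right.
\end{aligned}
\end{equation}
where $\|\cdot\|$ is the $L^2(\Omega)$-norm. Adding gradient fields to $\vb f$ or $\ud$ changes neither the optimal velocity nor the optimal control. Classical mixed methods, as analysed in \cite{RV06}, do not share this invariance. For the Stokes equations alone it is recovered by Linke's divergence-free reconstruction $\Pi$ of the test functions \cite{Lin14,LMT16,LM16}.

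Merdon and Wollner \cite{MW23} observed that in \eqref{eq:P} the reconstruction is needed in the cost functional as well. Let $\bz=-\alpha^{1/2}\bq$ be the rescaled adjoint and $|||(\bu,\bz)|||^2:=\|\nabla\bu\|^2+\|\nabla\bz\|^2$. For their fully pressure-robust method of order $k$, and under $H^2$-regularity of the Stokes problem, \cite[Lemma~4.1]{MW23} yields\footnote{Numbers refer to the arXiv version. The second term is printed there with the $H^k$-norm; its proof uses the $H^{k+1}$-norm.}
\begin{equation}\label{eq:MW}
|||(\bu-\bu_h,\bz-\bz_h)|||\lesssim\bigl(h^k+\kappa h^{k+1}\bigr)\bigl(\|\bu\|_{H^{k+1}}+\|\bz\|_{H^{k+1}}\bigr),
\qquad\kappa:=\frac1{\nu\alpha^{1/2}}.
\end{equation}
No pressure appears here. However, the first term dominates only if $h\lesssim\nu\alpha^{1/2}$, and this threshold is $10^{-6}$ for the smallest parameters tested in \cite{MW23}.

The scheme has since been carried over to Stokes--Darcy control \cite{LZZ25} and to Navier--Stokes control \cite{NW26}. The closest results on the parameter dependence concern conforming Galerkin methods. Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW20} prove quasi-best approximation in the energy norm with a constant of order $\alpha^{-1/2}$, which for the Poisson problem on convex domains stays bounded if $h\lesssim\alpha^{1/2}$. They also note a uniform estimate in an $\alpha$-weighted norm \cite[Remark~3.3]{GKVW20}. For exactly divergence-free elements, the latter replaces $\kappa$ in \eqref{eq:MW} by $\kappa^{1/2}$. For Poisson control with the coupling $\alpha=h^4$, robust $L^2$-estimates are given in \cite{LLSY22}.

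This paper determines how much of the factor $\kappa$ is real, without changing the scheme of \cite{MW23}. Under the hypotheses (H1)--(H4) of Section~\ref{sec:prelim}, the results are as follows.

First, the reconstructed solution carries parameter-free accuracy. Let $J$ be a local averaging operator onto Lagrange elements on a quasi-uniform mesh of width $h$. Then, for every shape-regular computational mesh and without elliptic regularity,
\begin{equation}\label{eq:intro1}
|||(\bu-J\Pi\bu_h,\bz-J\Pi\bz_h)|||\lesssim h^k\bigl(\|\bu\|_{H^{k+1}}+\|\bz\|_{H^{k+1}}\bigr)
\qquad\text{for all }\nu,\alpha>0.
\end{equation}
This is a special case of a best-approximation estimate, with a consistency term, that holds for all data in $\bL^2(\Omega)$. On quasi-uniform meshes $\Pi\bu_h$ and $\Pi\bz_h$ satisfy the same bound in the broken norm, with no averaging.

Second, the pair $(\bu_h,\bz_h)$ itself satisfies \eqref{eq:MW} with $\kappa$ replaced by a spectral quantity $\gamma\le\kappa^{1/2}$, and on quasi-uniform meshes this is sharp. Consider the Bernardi--Raugel element with $\mathrm{BDM}_1$ reconstruction, which is used in the experiments of \cite{MW23}. On every quasi-uniform mesh, its worst-case error over solutions in the unit ball of $H^2$ is equivalent to
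\begin{equation}\label{eq:intro2}
h+\min\Bigl\{\frac{h^2}{\nu^{1/2}\alpha^{1/4}},\,1\Bigr\}.
\end{equation}
Thus \eqref{eq:intro1} is false without $J\Pi$. The cause is a family of discretely divergence-free functions that the reconstruction almost annihilates.

Third, on convex domains we obtain parameter-free constants for the observed state and the rescaled control when control and observation act on subdomains and the control is subject to convex constraints. This covers the setting of the second experiment in \cite{MW23}, which lies outside the analysis given there.

\medskip
Section~\ref{sec:problem} writes the optimality system as one complex equation. Section~\ref{sec:disc} describes the discretization and proves two auxiliary estimates. Section~\ref{sec:analysis} contains the upper bounds and Section~\ref{sec:sharp} the lower bounds. Section~\ref{sec:local} treats subdomains and constraints.

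\section{The Stokes optimization problem}\label{sec:problem}

Let $\bV^0$ be the space of divergence-free functions in $\bV$. Its closure $\bH^0$ in $\bL^2(\Omega)$ consists of the divergence-free fields with zero normal trace. The orthogonal projector onto $\bH^0$ is denoted by $\PP$. The Stokes operator $A\colon D(A)\subset\bH^0\to\bH^0$ is given by
\[
(A\bw,\bphi)=(\nabla\bw,\nabla\bphi)\qquad\forall\bphi\in\bV^0,
\]
where $D(A)$ contains those $\bw\in\bV^0$ for which such an $A\bw\in\bH^0$ exists. It is self-adjoint and positive definite with compact inverse, and $D(A^{1/2})=\bV^0$. For $\bw\in\bV^0\cap\bH^2(\Omega)$ one has $A\bw=-\PP\Delta\bw$.

With the scaling of \cite{GKVW20,MW23}, the optimal control is $\bq=-\alpha^{-1/2}\bz$, where $(\bu,\bz)\in\bV^0\times\bV^0$ solves
\begin{equation}\label{eq:KKT}
\begin{aligned}
\nu(\nabla\bu,\nabla\bphi)&=(\vb f-\alpha^{-1/2}\bz,\bphi)&&\forall\bphi\in\bV^0,\\
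\nu(\nabla\bz,\nabla\bphi)&=\alpha^{-1/2}(\bu-\ud,\bphi)&&\forall\bphi\in\bV^0.
\end{aligned}
\end{equation}
In particular $\bu,\bz\in D(A)$. Combining state and adjoint into one complex unknown is a classical device, see e.g.\ \cite{Ben96}. For $\by:=\bu+\ii\bz$, system \eqref{eq:KKT} becomes
\begin{equation}\label{eq:complex}
A\by-\ii\kappa\by=\PP(\nu^{-1}\vb f-\ii\kappa\ud).
\end{equation}
Linear operators and the product $(\cdot,\cdot)$ are extended complex-linearly, and test functions are real. Every seminorm is extended by $|\by|^2:=|\bu|^2+|\bz|^2$. In particular $\|\nabla\by\|=|||(\bu,\bz)|||$.

\section{Discretization and auxiliary estimates}\label{sec:disc}

\subsection{Preliminaries}\label{sec:prelim}

Let $\T$ be a conforming, shape-regular simplicial mesh with maximal diameter $h$. We write $\nabla_\T$ for the elementwise gradient and $\pi_0$ for the elementwise mean. Let $\bX_h\subset\bV$ be the Lagrange space of degree $k\ge1$. Consider a pair $\bV_h\times Q_h\subset\bV\times Q$ with
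\[
\bV_h^0:=\{\bphi_h\in\bV_h:(\Div\bphi_h,\psi_h)=0\ \ \forall\psi_h\in Q_h\}
\]
and a linear reconstruction $\Pi\colon\bV_h\to\bL^2(\Omega)$. The functions in $\bV_h$ and $\Pi\bV_h$ are piecewise polynomials of bounded degree. The following hypotheses are in force throughout.
\begin{enumerate}[label=(H\arabic*)]
\item $\Pi\bV_h^0\subset\bH^0$.
\item For $1\le m\le k$, $\vb g\in\bH^{m-1}(\Omega)$ and $\bphi_h\in\bV_h$,
\[
|(\vb g,\bphi_h-\Pi\bphi_h)|\lesssim h^m\|\vb g\|_{H^{m-1}}\|\nabla\bphi_h\|.
\]
For $m=1$ this means $\|\bphi_h-\Pi\bphi_h\|\lesssim h\|\nabla\bphi_h\|$.
\item $\bX_h\subset\bV_h$, and $\Pi$ is the identity on $\bX_h$.
\item There is a linear Fortin operator $F_h\colon\bV\to\bV_h$ such that, for all $\bv\in\bV$ and $\psi_h\in Q_h$,
\[
(\Div(\bv-F_h\bv),\psi_h)=0,\qquad h^{-1}\|\bv-F_h\bv\|+\|\nabla F_h\bv\|\lesssim\|\nabla\bv\|.
\]
\end{enumerate}
These hold with $k=1$ for the Bernardi--Raugel element \cite{BR85} with the $\mathrm{BDM}_1$ interpolation. For reconstructions of higher order see \cite{LMT16,LM16}, and for Fortin operators see \cite{GS03}. Exactly divergence-free pairs with $\bX_h\subset\bV_h$ and (H4) are included with $\Pi=\mathrm{id}$.

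The constants in $\lesssim$ and $\simeq$ may depend on $\Omega$, the polynomial degrees, the shape regularity, the constants in (H2), (H4) and \eqref{eq:J}, and the quasi-uniformity where it is assumed. They never depend on $h$, $\nu$, $\alpha$ or the data.

The error bounds involve two quantities. The first is the best-approximation error
\[
E_h(\bw):=\min_{\bv_h\in\bX_h}\|\nabla(\bw-\bv_h)\|,\qquad\bw\in\bV.
\]
It satisfies $E_h(\bw)\lesssim h^s\|\bw\|_{H^{1+s}}$ for $0\le s\le k$.

\begin{lemma}[Simultaneous approximation]\label{lem:approx}
There is a linear map $I_h\colon\bV^0\to\bV_h^0$ with
\begin{equation}\label{eq:approx}
\|\nabla(\bw-I_h\bw)\|+h^{-1}\|\bw-I_h\bw\|+h^{-1}\|(1-\Pi)I_h\bw\|\lesssim E_h(\bw).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bv_h\in\bX_h$ attain $E_h(\bw)$ and set $I_h\bw:=\bv_h+F_h(\bw-\bv_h)$. By (H4) this function lies in $\bV_h^0$. Moreover $\bw-I_h\bw=(1-F_h)(\bw-\bv_h)$, and (H3) gives $(1-\Pi)I_h\bw=(1-\Pi)F_h(\bw-\bv_h)$. Now apply (H4) and (H2).
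\end{proof}

The second quantity is the consistency error of the underlying Stokes discretization. For $\bw\in D(A)$ put
\[
\ell_\bw(\bphi_h):=(A\bw,\Pi\bphi_h)-(\nabla\bw,\nabla\bphi_h),\qquad
\Ch(\bw):=\sup_{\bphi_h\in\bV_h^0,\ \|\nabla\bphi_h\|\le1}\ell_\bw(\bphi_h).
\]
The use of $A\bw$ in place of $-\Delta\bw$ for nonsmooth $\bw$ follows Linke, Merdon and Neilan \cite{LMN20}. Part (b) of the next lemma is a variant of their estimate that needs no elliptic regularity.

\begin{lemma}[Consistency]\label{lem:cons}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $1\le m\le k$ and $\bw\in\bV^0\cap\bH^{m+1}(\Omega)$. Then $\ell_\bw(\bphi_h)=(\Delta\bw,(1-\Pi)\bphi_h)$ on $\bV_h^0$, and $\Ch(\bw)\lesssim h^m\|\bw\|_{H^{m+1}}$.
\item If $Q_h$ contains the piecewise constants with zero mean, then
\[
\Ch(\bw)\lesssim h\|A\bw\|+\|\nabla\bw-\pi_0\nabla\bw\|\qquad\forall\bw\in D(A).
\]
\end{enumerate}
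\end{lemma}

\begin{proof}
(a) By (H1), $(A\bw,\Pi\bphi_h)=-(\Delta\bw,\Pi\bphi_h)$. Integrate by parts in the other term and use (H2).

(b) For $\bphi_h\in\bV_h^0$, the divergence has zero mean on each $T\in\T$. Solving the divergence equation in $\bH_0^1(T)$ on each element \cite[Chapter~I, \S2]{GR86} and scaling gives $\vb b\in\bV$ with
\[
\Div\vb b=\Div\bphi_h,\qquad\pi_0\nabla\vb b=0,\qquad h^{-1}\|\vb b\|+\|\nabla\vb b\|\lesssim\|\nabla\bphi_h\|.
\]
Since $\bphi_h-\vb b\in\bV^0$, the definition of $A$ shows
\[
\ell_\bw(\bphi_h)=(A\bw,\Pi\bphi_h-\bphi_h+\vb b)-(\nabla\bw-\pi_0\nabla\bw,\nabla\vb b).
\]
The claim follows from (H2).
\end{proof}

\subsection{Fully pressure-robust discretization}

The method of \cite{MW23}, written on $\bV_h^0$, is
\begin{equation}\label{eq:Ph}
\begin{aligned}
\min_{(\bq_h,\bu_h)\in\bL^2(\Omega)\times\bV_h^0}\;&\frac12\|\Pi\bu_h-\ud\|^2+\frac\alpha2\|\bq_h\|^2\\
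\text{s.t.}\quad&\nu(\nabla\bu_h,\nabla\bphi_h)=(\vb f+\bq_h,\Pi\bphi_h)\qquad\forall\bphi_h\in\bV_h^0.
\end{aligned}
\end{equation}
Its optimal control is $\bq_h=-\alpha^{-1/2}\Pi\bz_h$, where $\bz_h\in\bV_h^0$ solves
\[
\nu(\nabla\bz_h,\nabla\bphi_h)=\alpha^{-1/2}(\Pi\bu_h-\ud,\Pi\bphi_h)\qquad\forall\bphi_h\in\bV_h^0.
\]
By (H1) and \eqref{eq:complex}, the function $\by_h:=\bu_h+\ii\bz_h$ is therefore characterized by
\begin{equation}\label{eq:discrete}
(\nabla\by_h,\nabla\bphi_h)-\ii\kappa(\Pi\by_h,\Pi\bphi_h)
=(\nu^{-1}\vb f-\ii\kappa\ud,\Pi\bphi_h)=(A\by-\ii\kappa\by,\Pi\bphi_h)
\end{equation}
for all $\bphi_h\in\bV_h^0$.

Choose a real basis $(\bphi_j)$ of $\bV_h^0$ that diagonalizes both forms on the left:
\begin{equation}\label{eq:eig}
(\nabla\bphi_j,\nabla\bphi_l)=\delta_{jl},\qquad(\Pi\bphi_j,\Pi\bphi_l)=\mu_j\delta_{jl},\qquad\mu_j\ge0.
\end{equation}
Zero eigenvalues are allowed, because $\Pi$ need not be injective. Define
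\begin{equation}\label{eq:gamma}
\gamma:=\max_j\frac{\kappa\mu_j^{1/2}}{|1-\ii\kappa\mu_j|},\qquad
\theta:=\min\Bigl\{1,\frac1{\kappa^{1/2}h}\Bigr\},
\end{equation}
with $\gamma:=0$ if $\bV_h^0=\{0\}$. We shall repeatedly use
\begin{equation}\label{eq:modulus}
|1-\ii\kappa\mu_j|\ge\max\{1,(\kappa\mu_j)^{1/2},\kappa\mu_j\}.
\end{equation}
In particular $\gamma\le\kappa^{1/2}$.

\subsection{Averaging}

Let $\widetilde\T$ be a shape-regular, quasi-uniform mesh of $\Omega$ of width comparable to $h$. Denote its Lagrange space of degree $k$ by $\widetilde\bX_h\subset\bV$ and the corresponding best-approximation error by $\widetilde E_h$. If $\T$ is quasi-uniform, one takes $\widetilde\T=\T$, and then $\widetilde E_h=E_h$. Let $J$ be a linear projection of $\bL^2(\Omega)$ onto $\widetilde\bX_h$ with
\begin{equation}\label{eq:J}
\|J\bv\|\lesssim\|\bv\|\quad\forall\bv\in\bL^2(\Omega),\qquad\|\nabla J\bv\|\lesssim\|\nabla\bv\|\quad\forall\bv\in\bV.
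\end{equation}
A local example is given in \cite{EG17}: project onto polynomials on each element, average the values at the interior Lagrange nodes, and set the boundary values to zero.

\section{Error analysis of the fully pressure-robust method}\label{sec:analysis}

\begin{theorem}[A priori error estimates]\label{thm:main}
Assume (H1)--(H4). Let $\nu,\alpha>0$ and $\vb f,\ud\in\bL^2(\Omega)$ be arbitrary, and let $\by=\bu+\ii\bz$ and $\by_h=\bu_h+\ii\bz_h$ solve \eqref{eq:complex} and \eqref{eq:discrete}.
\begin{enumerate}[label=(\alph*)]
\item On every shape-regular mesh,
\[
|||(\bu-J\Pi\bu_h,\bz-J\Pi\bz_h)|||\lesssim E_h(\by)+\widetilde E_h(\by)+\theta\,\Ch(\by).
\]
\item If $\T$ is quasi-uniform, then
\[
\|\nabla_\T(\bu-\Pi\bu_h)\|+\alpha^{1/2}\|\nabla_\T(\bq-\bq_h)\|\lesssim E_h(\by)+\theta\,\Ch(\by).
\]
\item On every shape-regular mesh,
\[
|||(\bu-\bu_h,\bz-\bz_h)|||\lesssim(1+\gamma h)E_h(\by)+\Ch(\by).
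\]
\end{enumerate}
If $\by\in\bH^{m+1}(\Omega)$ for an integer $1\le m\le k$, then, up to a constant, the right-hand sides in (a) and (b) are at most $h^m\|\by\|_{H^{m+1}}$, and that in (c) is at most $(h^m+\gamma h^{m+1})\|\by\|_{H^{m+1}}$.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:cons}(a), for smooth solutions $\Ch(\by)$ is exactly the first term in \cite[Lemma~4.1]{MW23}. In (a) and (b) it is damped by $\theta\le1$, and the second term of that lemma, which carries the factor $\kappa$, is replaced by best-approximation errors.

Hypotheses (H3) and (H4) enter the proof only through Lemma~\ref{lem:approx}. Under the assumptions of \cite{MW23}, the discrete Stokes projector satisfies \eqref{eq:approx} with $h^k\|\bw\|_{H^{k+1}}$ on the right. The rates for $m=k$ therefore hold under those assumptions as well.

For exactly divergence-free pairs $\Ch=0$, and (b) is a parameter-free best-approximation estimate. This special case is a stationary analogue of the link between quasi-optimality and $H^1$-stability of the $L^2$-projection found by Tantardini and Veeser \cite{TV16}. With a reconstruction, the corresponding projection can be unstable even on uniform meshes, see the proof of Theorem~\ref{thm:sharp}(c). The argument below does not use its stability.
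\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Abbreviate $E:=E_h(\by)$ and $\mathcal C:=\Ch(\by)$.

\emph{Step 1: the error in the eigenbasis.}
Write $\vb e:=\by_h-I_h\by=\sum_je_j\bphi_j$ with $e_j\in\mathbb C$. Test \eqref{eq:discrete} with $\bphi_j$ and subtract $(\nabla I_h\by,\nabla\bphi_j)-\ii\kappa(\Pi I_h\by,\Pi\bphi_j)$ from both sides. This gives
\begin{equation}\label{eq:coeff}
(1-\ii\kappa\mu_j)\,e_j=a_j-\ii\kappa\mu_j^{1/2}r_j,
\end{equation}
where
\[
a_j:=\ell_\by(\bphi_j)+(\nabla(\by-I_h\by),\nabla\bphi_j),\qquad
r_j:=\mu_j^{-1/2}(\by-\Pi I_h\by,\Pi\bphi_j).
\]
If $\mu_j=0$, then $\Pi\bphi_j=0$ and we set $r_j:=0$. The functions $\mu_j^{-1/2}\Pi\bphi_j$ with $\mu_j>0$ are orthonormal in $\bL^2(\Omega)$. Hence Bessel's inequality and Lemma~\ref{lem:approx} yield
\begin{equation}\label{eq:ar}
\Bigl(\sum_j|a_j|^2\Bigr)^{1/2}\lesssim\mathcal C+E,\qquad
\Bigl(\sum_j|r_j|^2\Bigr)^{1/2}\le\|\by-\Pi I_h\by\|\lesssim hE.
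\end{equation}
From \eqref{eq:coeff} we get $|e_j|\le|a_j|+\gamma|r_j|$. Since $\|\nabla\vb e\|^2=\sum_j|e_j|^2$, estimate (c) follows from \eqref{eq:ar}, Lemma~\ref{lem:approx} and the triangle inequality.

\emph{Step 2: splitting of the spectrum at $h^2$.}
Let $\vb e=\vb e'+\vb e''$, where $\vb e'$ collects the terms with $\mu_j\ge h^2$. By \eqref{eq:modulus} and \eqref{eq:coeff},
\begin{alignat*}{2}
|e_j|&\le\min\{1,(\kappa\mu_j)^{-1/2}\}\,|a_j|+\mu_j^{-1/2}|r_j|\le\theta|a_j|+h^{-1}|r_j|&\qquad&\text{if }\mu_j\ge h^2,\\
\mu_j^{1/2}|e_j|&\le\min\{\mu_j^{1/2},\kappa^{-1/2}\}\,|a_j|+|r_j|\le h\theta|a_j|+|r_j|&&\text{if }\mu_j<h^2.
\end{alignat*}
We square, sum, and use \eqref{eq:eig} and \eqref{eq:ar} to obtain
\begin{equation}\label{eq:split}
\|\nabla\vb e'\|+h^{-1}\|\Pi\vb e''\|\lesssim E+\theta\mathcal C.
\end{equation}

\emph{Step 3: the reconstructed error.}
Decompose $\by-\Pi\by_h=\bxi+\bzeta$ with
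\[
\bxi:=\by-I_h\by-\vb e',\qquad\bzeta:=(1-\Pi)I_h\by+(1-\Pi)\vb e'-\Pi\vb e''.
\]
The real and imaginary parts of $\bxi$ lie in $\bV$, and $\bzeta$ is a piecewise polynomial on $\T$. Lemma~\ref{lem:approx}, (H2) and \eqref{eq:split} give
\begin{equation}\label{eq:K}
\|\nabla\bxi\|+h^{-1}\|\bzeta\|\lesssim E+\theta\mathcal C.
\end{equation}
If $\T$ is quasi-uniform, then $\|\nabla_\T\bzeta\|\lesssim h^{-1}\|\bzeta\|$. Since $\alpha^{1/2}(\bq-\bq_h)=-(\bz-\Pi\bz_h)$, this proves (b).

For (a), write $\by-J\Pi\by_h=(\by-J\by)+J\bxi+J\bzeta$. As $J$ is an $H^1$-stable projection, we have $\|\nabla(\by-J\by)\|\lesssim\widetilde E_h(\by)$ and $\|\nabla J\bxi\|\lesssim\|\nabla\bxi\|$. The inverse inequality on $\widetilde\T$ and \eqref{eq:J} give $\|\nabla J\bzeta\|\lesssim h^{-1}\|\bzeta\|$. Thus (a) follows from \eqref{eq:K}.
\end{proof}

The norms of $\by$ may themselves depend on $\nu$ and $\alpha$. If the divergence-free part of the target satisfies the boundary condition, the factor $\theta$ allows a bound in terms of the data alone.

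\begin{corollary}[Estimate in terms of the data]\label{cor:data}
Assume in addition that $Q_h$ contains the piecewise constants with zero mean. Let $s\in[0,1]$ be such that $D(A^{(1+s)/2})$ embeds continuously into $\bH^{1+s}(\Omega)$, and let $\PP\ud\in D(A^{(1+s)/2})$. Then, with a constant that may also depend on $s$,
\begin{equation}\label{eq:data}
|||(\bu-J\Pi\bu_h,\bz-J\Pi\bz_h)|||\lesssim h^s\bigl(\nu^{-1}\|\PP\vb f\|+\|A^{(1+s)/2}\PP\ud\|\bigr).
\end{equation}
If $\vb f=0$ and merely $\PP\ud\in\bV^0$, the left-hand side tends to zero as $h\to0$, uniformly in $\nu$ and $\alpha$.
\end{corollary}

\begin{remark}
The embedding always holds for $s=0$. On convex domains it holds for all $s\in[0,1]$, by \cite{KO76,Dau89} and interpolation. The term $\nu^{-1}\|\PP\vb f\|$ equals $\|A\bu_0\|$ for the uncontrolled velocity $\bu_0$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
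Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:cons}(b) bound the error by a multiple of
\begin{equation}\label{eq:data2}
E_h(\by)+\widetilde E_h(\by)+\|\nabla\by-\pi_0\nabla\by\|+\min\{h,\kappa^{-1/2}\}\|A\by\|.
\end{equation}
The first three terms are $\lesssim h^s\|A^{(1+s)/2}\by\|$. By \eqref{eq:complex}, $\by=\by_1+\by_2$ with
\[
\by_1:=\nu^{-1}(A-\ii\kappa)^{-1}\PP\vb f,\qquad\by_2:=-\ii\kappa(A-\ii\kappa)^{-1}\PP\ud.
\]
For $t>0$ and $0\le\beta\le1$ one has $|t-\ii\kappa|\ge t^\beta\kappa^{1-\beta}$. The spectral theorem therefore gives
\begin{gather*}
\|A^{(1+s)/2}\by_1\|\lesssim\|A\by_1\|\le\nu^{-1}\|\PP\vb f\|,\\
\|A^{(1+s)/2}\by_2\|\le\|A^{(1+s)/2}\PP\ud\|,\qquad\|A\by_2\|\le\kappa^{(1-s)/2}\|A^{(1+s)/2}\PP\ud\|.
\end{gather*}
Since $h\lesssim h^s$ and $\min\{h,\kappa^{-1/2}\}\le h^s\kappa^{-(1-s)/2}$, this proves \eqref{eq:data}.

Now let $\vb f=0$. The error is linear in $\PP\ud$, so by the case $s=0$ and density it suffices to treat $\PP\ud\in D(A)$. Then $\|A\by\|\le\|A\PP\ud\|$ for all $\kappa$, and the last term of \eqref{eq:data2} tends to zero uniformly. Moreover, all these solutions lie in one compact subset of the complexification of $\bV$. The first three terms of \eqref{eq:data2} are seminorms that are bounded by $\|\nabla\cdot\|$ and tend to zero pointwise. They therefore do so uniformly on this compact set.
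\end{proof}

\section{Sharpness of the estimates}\label{sec:sharp}

In this section $\T$ is quasi-uniform. For given $\T$, $\nu$ and $\alpha$, define the worst-case error of the unprocessed solution by
\[
\mathcal E:=\sup\frac{|||(\bu-\bu_h,\bz-\bz_h)|||}{\|\by\|_{H^{k+1}}}.
\]
The supremum runs over all $\vb f,\ud\in\bL^2(\Omega)$ for which $0\ne\by\in\bH^{k+1}(\Omega)$.

\begin{theorem}[Worst-case error]\label{thm:sharp}
Let the meshes be quasi-uniform.
\begin{enumerate}[label=(\alph*)]
\item Every method with (H1)--(H4) satisfies $\mathcal E\simeq h^k+\gamma h^{k+1}$.
\item For the Bernardi--Raugel element with $\mathrm{BDM}_1$ reconstruction,
\[
\mathcal E\simeq h+\min\{\kappa^{1/2}h^2,1\}.
\]
\item For the method in (b), fix $\nu>0$, $\vb f=0$, $s\in[0,1)$ and a sequence of meshes with $h\to0$. Then there is a target $\ud\in\bV^0\cap\bH^{1+s}(\Omega)$, independent of $h$ and $\alpha$, such that
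\[
\limsup_{h\to0}\ \lim_{\alpha\to0}\|\nabla(\bu-\bu_h)\|=\infty.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bounds in (a) and (b) are attained by data $\vb f=-\nu\Delta\bw$ and $\ud=\bw$ with smooth, compactly supported $\bw$. This $\bw$ depends on the mesh, so the theorem does not say that each fixed smooth solution is approximated badly. For the fixed target in (c), the averaged solution converges uniformly in $\alpha$ by Corollary~\ref{cor:data}.
\end{remark}

\subsection{Smooth approximation of reconstructed functions}

The following lemma uses the divergence-preserving mollification of Ern and Guermond \cite{EG16}.

\begin{lemma}\label{lem:smooth}
For each $\vb g\in\Pi\bV_h^0$ with $\|\vb g\|=1$ there is a divergence-free $\bw\in C_c^\infty(\Omega;\R^d)$ with
\[
(\bw,\vb g)\ge\tfrac12,\qquad\|\bw\|_{H^m}\lesssim h^{-m}\quad\text{for }0\le m\le k+1.
\]
\end{lemma}

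\begin{proof}
A Lipschitz domain admits a smooth outward transversal field, see \cite{EG16}. More precisely, there are $\vb j\in C_c^\infty(\R^d;\R^d)$ and $c_0>0$ such that, for all small $\varepsilon>0$, the map $\Phi:=\mathrm{id}+\varepsilon\vb j$ is a diffeomorphism of $\R^d$ with Lipschitz constant at most $2$ and
\[
\dist(\Phi(x),\Omega)\ge c_0\varepsilon\qquad\forall x\notin\Omega.
\]
By (H1), the zero extension of $\vb g$ is divergence-free in $\R^d$. So is its Piola transform
\[
\vb g_\varepsilon:=(\det D\Phi)(D\Phi)^{-1}\,\vb g\circ\Phi,
\]
which vanishes at all points whose distance from $\R^d\setminus\Omega$ is less than $c_0\varepsilon/2$. Let $\bw$ be the convolution of $\vb g_\varepsilon$ with a standard mollifier of radius $c_0\varepsilon/4$. Then $\bw\in C_c^\infty(\Omega;\R^d)$, $\Div\bw=0$ and $\|\bw\|_{H^m}\lesssim\varepsilon^{-m}$.

Take $\varepsilon=\delta h$ with small $\delta>0$. Each value $\bw(x)$ is an average of values $(I+O(\varepsilon))\vb g(x')$ with $|x-x'|\le c_1\varepsilon$, where $c_1$ depends only on $\Omega$. If $x\in T\in\T$ and $\dist(x,\partial T)>c_1\varepsilon$, the inverse inequality gives
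\[
|\bw(x)-\vb g(x)|\lesssim\varepsilon\|\vb g\|_{W^{1,\infty}(T)}\lesssim\delta\|\vb g\|_{L^\infty(T)}.
\]
The remaining part of $T$ has measure $\lesssim\delta|T|$. On it, $|\bw-\vb g|$ is bounded by a multiple of the maximum of $|\vb g|$ over the boundedly many elements within distance $h$ of $T$. Summation over $T$ and the estimate $|T|\,\|\vb g\|_{L^\infty(T)}^2\lesssim\|\vb g\|_{L^2(T)}^2$ give $\|\bw-\vb g\|^2\lesssim\delta$, with a constant independent of $\delta$. Fix $\delta$ so small that $\|\bw-\vb g\|\le1/2$. Then $(\bw,\vb g)\ge1/2$.
\end{proof}

\subsection{Spectrum of the Bernardi--Raugel method}

For this element $k=1$, the pressures are piecewise constant, and $\bV_h=\bX_h\oplus\vb B_h$. The space $\vb B_h$ is spanned by the functions $b_F\vb n_F$ for the interior faces $F$. Here $\vb n_F$ is a unit normal and $b_F$ is the product of the hat functions of the vertices of $F$.

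By symmetry, the $L^2(F)$-projection of $b_F$ onto affine functions is a positive constant that depends only on $d$. Hence the $\mathrm{BDM}_1$ interpolation $\Pi$ maps $\vb B_h$ bijectively onto the lowest-order Raviart--Thomas space with zero normal trace. Scaling gives, for $\bv\in\bX_h$, $\vb b\in\vb B_h$ and $T\in\T$,
\begin{equation}\label{eq:BR}
\|\Pi\vb b\|_{L^2(T)}\simeq h\|\nabla\vb b\|_{L^2(T)},\qquad\|\nabla\bv\|+\|\nabla\vb b\|\lesssim\|\nabla(\bv+\vb b)\|.
\end{equation}
The second estimate holds because $\bv$ is the nodal interpolant of $\bv+\vb b$.

Thus $\Pi\bV_h$ is the sum of continuous $P_1$ and $\mathrm{RT}_0$ studied by Li and Rui \cite{LR22}. The sum is direct, but the next lemma shows that it is not uniformly stable in $L^2$. Without reconstruction, the inverse inequality would give $\mu_j\gtrsim h^2$.

\begin{lemma}[Small eigenvalues]\label{lem:spectrum}
For the Bernardi--Raugel element with $\mathrm{BDM}_1$ reconstruction, $\mu_j\gtrsim h^4$ for all $j$. Moreover, there are $M\ge1$ and $\rho_0>0$, depending only on $\Omega$, such that for each $\rho$ with $Mh\le\rho\le\rho_0$ some eigenvalue satisfies $\mu_j\simeq h^4/\rho^2$.
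\end{lemma}

\begin{proof}
\emph{Step 1: an inverse inequality.}
Let $\bphi=\bv+\vb b\in\bX_h\oplus\vb B_h$. On each element the gradient of the Raviart--Thomas function $\Pi\vb b$ is a multiple of the identity. The trace-free parts therefore satisfy $\dev\nabla\bv=\dev\nabla_\T\Pi\bphi$. Since $\|\Div\bv\|\le\|\nabla\bv\|$ on $\bV$,
\[
\tfrac12\|\nabla\bv\|^2\le\|\nabla\bv\|^2-\tfrac1d\|\Div\bv\|^2=\|\dev\nabla\bv\|^2\lesssim h^{-2}\|\Pi\bphi\|^2.
\]
Let $\rho\ge h$, and let $D$ be a union of elements contained in $\{x:\dist(x,\partial\Omega)\le2\rho\}$. Hardy's inequality gives $\|\bv\|_{L^2(D)}\lesssim\rho\|\nabla\bv\|$. With $\Pi\vb b=\Pi\bphi-\bv$ and \eqref{eq:BR} we obtain
\begin{equation}\label{eq:inverse}
\|\nabla\bphi\|_{L^2(D)}\lesssim\|\nabla\bv\|+h^{-1}\|\Pi\bphi\|+h^{-1}\|\bv\|_{L^2(D)}\lesssim\rho h^{-2}\|\Pi\bphi\|.
\end{equation}
The choice $\rho=\operatorname{diam}\Omega$ and $D=\overline\Omega$ shows $\mu_j\gtrsim h^4$.

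\emph{Step 2: a function that is almost annihilated.}
By the cone property there are $c\in(0,1]$ and $\rho_0>0$ such that, for $\rho\le\rho_0$, the set $\{x\in\Omega:\dist(x,\partial\Omega)<\rho\}$ contains a ball $B$ of radius $c\rho$. Put $M:=4/c$ and let $Mh\le\rho\le\rho_0$. The union $D$ of the elements that meet $B$ is admissible in \eqref{eq:inverse}.

Choose $\eta\in C_c^\infty(B)$ with $|\nabla\eta|\lesssim\rho^{-1}$ and $\eta=1$ on the concentric ball of half the radius. Let $\bv\in\bX_h$ be the nodal interpolant of $(\eta,0,\dots,0)$. Then $|\bv|=1$ on a ball of radius $c\rho/4$, so
\[
\|\nabla\bv\|\lesssim\rho^{d/2-1}\lesssim\rho^{-1}\|\bv\|.
\]
Let $I_{\mathrm{RT}}$ be the Raviart--Thomas interpolation. Define $\vb b\in\vb B_h$ by $\Pi\vb b=-I_{\mathrm{RT}}\bv$, and set $\bpsi:=\bv+\vb b\ne0$. This function is supported in $D$. It lies in $\bV_h^0$, because
\[
\pi_0\Div\bpsi=\Div\Pi\bpsi=\Div(\bv-I_{\mathrm{RT}}\bv)=0.
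\]
We have $\|\Pi\bpsi\|=\|\bv-I_{\mathrm{RT}}\bv\|\lesssim h\|\nabla\bv\|$. Together with \eqref{eq:BR} this gives $\|\bv\|\le\|\Pi\bpsi\|+\|\Pi\vb b\|\lesssim h\|\nabla\bpsi\|$. Consequently,
\begin{equation}\label{eq:quasi}
\|\Pi\bpsi\|\lesssim h\rho^{-1}\|\bv\|\lesssim h^2\rho^{-1}\|\nabla\bpsi\|.
\end{equation}

\emph{Step 3: location of an eigenvalue.}
Put $t:=h^4/\rho^2$. Normalize $\bpsi=\sum_jc_j\bphi_j$ so that $\|\nabla\bpsi\|^2=\sum_jc_j^2=1$. Then \eqref{eq:quasi} reads $\sum_j\mu_jc_j^2\lesssim t$. Next let
\[
S:=\sum_j\mu_j^{-1}c_j^2,\qquad\bphi:=\sum_j\mu_j^{-1}c_j\bphi_j,\qquad\text{so that }\|\Pi\bphi\|^2=S.
\]
Since $\bpsi$ is supported in $D$, estimate \eqref{eq:inverse} yields
\[
S=(\nabla\bpsi,\nabla\bphi)\le\|\nabla\bphi\|_{L^2(D)}\lesssim t^{-1/2}S^{1/2}.
\]
Hence $S\lesssim1/t$, and altogether $\sum_jc_j^2(\mu_j/t+t/\mu_j)\lesssim1$. At least one index therefore satisfies $\mu_j/t+t/\mu_j\lesssim1$.
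\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) The upper bound is contained in Theorem~\ref{thm:main}. For the lower bound, note that a real divergence-free $\bw\in C_c^\infty(\Omega;\R^d)$ gives the solution $\by=\bw$ for the data $\vb f=-\nu\Delta\bw$ and $\ud=\bw$.

Fix a smooth divergence-free field $\bw_0\ne0$ with compact support in the open unit ball. On this ball $\nabla\bw_0$ has positive $L^2$-distance from the polynomials of any fixed degree. Rescale $\bw_0$ to the inscribed ball of an element and call the result $\bw$. Then $\|\nabla(\bw-\bphi_h)\|\gtrsim h^{d/2-1}$ for all $\bphi_h\in\bV_h$, while $\|\bw\|_{H^{k+1}}\lesssim h^{d/2-k-1}$. Thus $\mathcal E\gtrsim h^k$.

If $\gamma>0$, let $j$ attain the maximum in \eqref{eq:gamma}, and take $\bw$ from Lemma~\ref{lem:smooth} for $\vb g=\mu_j^{-1/2}\Pi\bphi_j$. Equation \eqref{eq:discrete} with $\by=\bw$ gives
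\[
(1-\ii\kappa\mu_j)(\nabla\by_h,\nabla\bphi_j)=(A\bw,\Pi\bphi_j)-\ii\kappa\mu_j^{1/2}(\bw,\vb g).
\]
The imaginary part of the right-hand side has modulus at least $\kappa\mu_j^{1/2}/2$. Therefore
\[
\gamma/2\le\|\nabla\by_h\|\le\|\nabla\bw\|+\mathcal E\|\bw\|_{H^{k+1}}\lesssim h^{-1}+\mathcal Eh^{-k-1}.
\]
It follows that $\gamma h^{k+1}\lesssim h^k+\mathcal E\lesssim\mathcal E$.

(b) Let $\rho:=\min\{\kappa^{1/2}h^2,\rho_0\}$. By (a) it suffices to show $h+\gamma h^2\simeq h+\rho$. From \eqref{eq:modulus} and $\mu_j\gtrsim h^4$ we get $\gamma\lesssim\min\{\kappa^{1/2},h^{-2}\}$, that is, $\gamma h^2\lesssim\rho$. The reverse estimate is trivial if $\rho<Mh$. Otherwise Lemma~\ref{lem:spectrum} provides an eigenvalue $\mu_j\simeq h^4/\rho^2\ge1/\kappa$. For it $|1-\ii\kappa\mu_j|\lesssim\kappa\mu_j$, and so $\gamma\gtrsim\mu_j^{-1/2}\simeq\rho h^{-2}$.

(c) Let $\vb f=0$ and $\ud\in\bV^0$. As $\alpha\to0$, the spectral theorem shows that $\by=-\ii\kappa(A-\ii\kappa)^{-1}\ud$ tends to $\ud$ in $H^1$. Since all $\mu_j$ are positive, \eqref{eq:discrete} shows that $\by_h$ tends to
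\[
P_h\ud:=\sum_j\mu_j^{-1}(\ud,\Pi\bphi_j)\,\bphi_j.
\]
The inner limit in (c) thus equals $\|\nabla(\ud-P_h\ud)\|$.

For $h\le\rho_0/M$, Lemma~\ref{lem:spectrum} gives an index with $\mu_j\simeq h^4$. Take $\bw$ from Lemma~\ref{lem:smooth} for $\vb g=\mu_j^{-1/2}\Pi\bphi_j$. Then $\|\nabla P_h\bw\|\ge\frac12\mu_j^{-1/2}\gtrsim h^{-2}$, and $\|\bw\|_{H^{1+s}}\lesssim h^{-1-s}$ by interpolation. The norm of $P_h\colon\bV^0\cap\bH^{1+s}(\Omega)\to\bV$ is therefore $\gtrsim h^{s-1}$, which is unbounded as $h\to0$. The uniform boundedness principle provides the target $\ud$.
\end{proof}

\section{Subdomains and control constraints}\label{sec:local}

Let $\Omega_C,\Omega_O\subset\Omega$ be measurable, and indicate $L^2$-products and norms on these sets by the indices $C$ and $O$. Let $\vb Q_{\mathrm{ad}}\subset\bL^2(\Omega_C)$ be nonempty, closed and convex. We now consider
\begin{align*}
\min_{(\bq,\bu)\in\vb Q_{\mathrm{ad}}\times\bV^0}\;&\frac12\|\bu-\ud\|_O^2+\frac\alpha2\|\bq\|_C^2\\
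\text{s.t.}\quad&\nu(\nabla\bu,\nabla\bphi)=(\vb f,\bphi)+(\bq,\bphi)_C\qquad\forall\bphi\in\bV^0.
\end{align*}
The unique solution and its rescaled adjoint $\bz\in\bV^0$ satisfy
\begin{equation}\label{eq:VI}
\begin{aligned}
\nu(\nabla\bz,\nabla\bphi)&=\alpha^{-1/2}(\bu-\ud,\bphi)_O&&\forall\bphi\in\bV^0,\\
(\bz+\alpha^{1/2}\bq,\vb r-\bq)_C&\ge0&&\forall\vb r\in\vb Q_{\mathrm{ad}}.
\end{aligned}
\end{equation}
The discretization is formed as in \eqref{eq:Ph}, with $\bq_h\in\vb Q_{\mathrm{ad}}$. Its optimality system for $\bu_h,\bz_h\in\bV_h^0$ is
\begin{equation}\label{eq:VIh}
\begin{aligned}
\nu(\nabla\bu_h,\nabla\bphi_h)&=(\vb f,\Pi\bphi_h)+(\bq_h,\Pi\bphi_h)_C&&\forall\bphi_h\in\bV_h^0,\\
\nu(\nabla\bz_h,\nabla\bphi_h)&=\alpha^{-1/2}(\Pi\bu_h-\ud,\Pi\bphi_h)_O&&\forall\bphi_h\in\bV_h^0,\\
(\Pi\bz_h+\alpha^{1/2}\bq_h,\vb r-\bq_h)_C&\ge0&&\forall\vb r\in\vb Q_{\mathrm{ad}}.
\end{aligned}
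\end{equation}
The complex structure is no longer available. Instead we combine Hinze's argument for variational discretizations \cite{Hin05} with a duality estimate of the type proved in \cite{LMT16}. The latter is the reason for assuming convexity.

\begin{theorem}[Observed state and control]\label{thm:local}
Assume (H1)--(H4), let $\Omega$ be convex, and let $\bu,\bz\in\bH^{m+1}(\Omega)$ for an integer $1\le m\le k$. For $m=1$ this regularity is automatic. Then
\begin{equation}\label{eq:localL2}
\|\bu-\Pi\bu_h\|_O+\alpha^{1/2}\|\bq-\bq_h\|_C\lesssim h^{m+1}\bigl(\|\bu\|_{H^{m+1}}+\|\bz\|_{H^{m+1}}\bigr).
\end{equation}
If, in addition, $\T$ is quasi-uniform and $\Omega_O$ is a union of elements, then
\begin{equation}\label{eq:localH1}
\|\nabla_\T(\bu-\Pi\bu_h)\|_O\lesssim h^m\bigl(\|\bu\|_{H^{m+1}}+\|\bz\|_{H^{m+1}}\bigr).
\end{equation}
The constants do not depend on $\nu$, $\alpha$, $\Omega_C$, $\Omega_O$ or $\vb Q_{\mathrm{ad}}$.
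\end{theorem}

\begin{proof}
For $\bw\in D(A)$ define $R_h\bw\in\bV_h^0$ by $(\nabla R_h\bw,\nabla\bphi_h)=(A\bw,\Pi\bphi_h)$ for all $\bphi_h\in\bV_h^0$.

\emph{Step 1: reduction to the Stokes discretization.}
Put $\vb e_u:=R_h\bu-\bu_h$ and $\vb e_z:=R_h\bz-\bz_h$. By (H1), for all $\bphi_h\in\bV_h^0$,
\[
\nu(\nabla\vb e_u,\nabla\bphi_h)=(\bq-\bq_h,\Pi\bphi_h)_C,\qquad
\nu(\nabla\vb e_z,\nabla\bphi_h)=\alpha^{-1/2}(\bu-\Pi\bu_h,\Pi\bphi_h)_O.
\]
Testing the first equation with $\vb e_z$ and the second with $\vb e_u$ gives
\[
\alpha^{1/2}(\bq-\bq_h,\Pi\vb e_z)_C=(\bu-\Pi\bu_h,\Pi\vb e_u)_O
=\|\bu-\Pi\bu_h\|_O^2-(\bu-\Pi\bu_h,\bu-\Pi R_h\bu)_O.
\]
Take $\vb r=\bq_h$ in \eqref{eq:VI} and $\vb r=\bq$ in \eqref{eq:VIh}. The sum of the two inequalities shows
\[
\alpha\|\bq-\bq_h\|_C^2\le-\alpha^{1/2}(\bq-\bq_h,\bz-\Pi R_h\bz)_C-\alpha^{1/2}(\bq-\bq_h,\Pi\vb e_z)_C.
\]
We insert the preceding identity and apply the Cauchy--Schwarz inequality to get
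\begin{equation}\label{eq:reduction}
\|\bu-\Pi\bu_h\|_O^2+\alpha\|\bq-\bq_h\|_C^2\le\|\bu-\Pi R_h\bu\|_O^2+\|\bz-\Pi R_h\bz\|_C^2.
\end{equation}

\emph{Step 2: duality.}
Let $\bw\in\bV^0\cap\bH^{m+1}(\Omega)$. On $\bV_h^0$ we have $(\nabla(R_h\bw-\bw),\nabla\bphi_h)=\ell_\bw(\bphi_h)$. Lemmas~\ref{lem:approx} and~\ref{lem:cons}(a) thus give
\begin{equation}\label{eq:Rh}
\|\nabla(\bw-R_h\bw)\|+E_h(R_h\bw)\lesssim E_h(\bw)+\Ch(\bw)\lesssim h^m\|\bw\|_{H^{m+1}}.
\end{equation}
Let $\vb g:=\bw-\Pi R_h\bw\in\bH^0$ and $\bpsi:=A^{-1}\vb g$. Convexity implies $\|\bpsi\|_{H^2}\lesssim\|\vb g\|$, see \cite{KO76,Dau89}. By the definitions of $A$ and $R_h$,
\begin{align*}
\|\vb g\|^2&=(\nabla\bpsi,\nabla\bw)-(\nabla R_h\bpsi,\nabla R_h\bw)\\
&=(\nabla(\bpsi-R_h\bpsi),\nabla(\bw-R_h\bw))-\ell_\bw(R_h\bpsi)-\ell_{\bpsi}(R_h\bw).
\end{align*}
The operator $1-\Pi$ vanishes on $\bX_h$. Hence Lemma~\ref{lem:cons}(a) and (H2) show
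\[
|\ell_\bw(R_h\bpsi)|\lesssim h^m\|\bw\|_{H^{m+1}}E_h(R_h\bpsi),\qquad
|\ell_{\bpsi}(R_h\bw)|\lesssim h\|\bpsi\|_{H^2}E_h(R_h\bw).
\]
Apply \eqref{eq:Rh} to $\bw$, and with $m=1$ to $\bpsi$. The result is $\|\bw-\Pi R_h\bw\|\lesssim h^{m+1}\|\bw\|_{H^{m+1}}$. Together with \eqref{eq:reduction} this proves \eqref{eq:localL2}.

\emph{Step 3: the gradient.}
Under the additional assumptions, the inverse inequality on the elements of $\Omega_O$ gives
\[
\|\nabla_\T(\bu-\Pi\bu_h)\|_O\lesssim\|\nabla(\bu-I_h\bu)\|+h^{-1}\|\bu-I_h\bu\|+h^{-1}\|\bu-\Pi\bu_h\|_O.
\]
Now \eqref{eq:localH1} follows from Lemma~\ref{lem:approx} and \eqref{eq:localL2}.
\end{proof}

\end{document}
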